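# Train re-routing by minimum cut: convex hull for given times and itineraries, and a reformulation without route enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

Microscopic models for real-time railway traffic management choose each train's route from a list whose length may be exponential in the size of the infrastructure. This choice is NP-complete even when all times are given. In this paper, we consider switch zones where every path over the tracks open to a train is a route. Routes are locked as a whole and released in the direction of travel, at times which do not depend on the route. Suppose that the times are given, together with each train's itinerary, that is, its end tracks and its use of diamond crossings and bridges. We prove that, for any number of trains, the convex hull of the conflict-free routings is described by polynomially many inequalities, each involving at most two trains. A cheapest routing is found by one minimum cut computation.

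When times and itineraries are also to be decided, we derive an exact mixed-integer formulation of polynomial size. Its only binary routing variables concern crossings and tracks whose use alters the times. Finally, we prove that routing with given times and end tracks becomes NP-complete if the use of a single crossing is left free.

**Keywords:** transportation; real-time railway traffic management problem; train re-routing; convex hull; minimum cut; mixed-integer linear programming

## 1 Introduction

At the approaches of a large station, dozens of switches connect a few lines to many platforms. A train can usually reach its platform in a great number of ways. When traffic is perturbed, a good choice among them may let several trains move together instead of waiting for one another. This choice is hard to make, because moving one train to another track may displace a second one, which displaces a third one some minutes later.

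The joint choice of routes and schedules is known as the real-time Railway Traffic Management Problem (rtRTMP). RECIFE-MILP (Pellegrini et al., 2015) tackles it through mixed-integer linear programming (MILP), with one binary variable per train and route. Since routes are numerous, a subset is often selected heuristically (Samà et al., 2016). Pellegrini, Pesenti and Rodriguez (2017) strengthen the model by studying how the decisions of two trains interact. They obtain inequalities which describe a convex hull in a two-train example, and they use them to remove binary precedence variables. All route variables remain. Their work suggests two further questions. Can two-train inequalities be sufficient for an arbitrary number of trains? And can they remove the binary route variables too?

The known complexity results are not encouraging. With given times, routing is NP-complete when each train has three routes. It is polynomial with two routes per train, or on a fixed layout (Kroon et al., 1997). Node packing and multicommodity flow models accordingly rely on integer programming (Zwaneveld et al., 1996; Caimi et al., 2011). The closest positive results exploit planarity. Flier et al. (2010) select pairwise disjoint paths from explicit lists in polynomial time, when the terminals are suitably placed. Schrijver (2015) requires only prescribed pairs of paths to be disjoint in a planar digraph, and obtains a polynomial algorithm for a fixed number of paths. In a station, however, trains are many and routes are implicit. Moreover, two trains must keep apart only on the portion of the layout which the first one has not yet released.

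In this work, we show that this last feature is tractable. The unreleased portion always extends to the border of the switch zone, and this determines on which side the two trains pass each other. Absence of conflicts then amounts to inequalities of the form $z_i\le z_j$. We assume throughout that every path over open tracks is a route, and that a route through a zone is locked at once and released in the direction of travel. We obtain four results.

- For given route-independent times and given itineraries, two-train inequalities describe the convex hull of the conflict-free routings of any number of trains. Optimal re-routing is a minimum cut problem (Theorem 1).
- When the use of crossings is given, the passing requirements which can be met together have a complete linear description, separable by a shortest path computation (Theorem 2).
- The rtRTMP with a given sequence of zones per train has an exact MILP formulation of polynomial size. Without crossings and with route-independent times, it has no binary route or platform variable. It uses $\lceil\log_2(2n+2)\rceil+1$ binary variables for two trains in a zone of $n$ track-circuits (Theorem 3).
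- If the use of one crossing is free, routing with given times and end tracks is NP-complete (Theorem 4).

Several of our tools are classical: face potentials for planar flows (Khuller et al., 1993), order polytopes (Stanley, 1986), and the reduction of closure problems to cuts (Picard, 1976). Li et al. (2006) use this reduction to compute several ordered surfaces in images. To our knowledge, the link with sectional release (Lemma 2) and its consequences are new.

Section 2 presents the model, and Section 3 establishes its geometric properties. Sections 4 and 5 contain the two convex hull descriptions. Section 6 gives the reformulation, Section 7 examines the limits of the approach, and Section 8 draws conclusions.

## 2 Microscopic model with switch zones

The infrastructure is divided into *zones*, such as a station throat or a group of platform tracks. A zone is a finite directed graph drawn in a closed vertical strip. A node $v$ is a point with abscissa $\xi_v$ and height $h_v$. An arc is the graph of a continuous piecewise linear function, directed eastwards. Arcs meet nodes and other arcs only at their ends.

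The nodes on the two borders are the west and east *ports*. Every node except the west ports has an incoming arc, and every node except the east ports has an outgoing arc. A *path* is a directed path from a west port to an east port. We write $r(\xi)$ for the height of path $r$ at abscissa $\xi$. Westbound trains follow paths backwards.

An *ordinary* node is a track-circuit where any incoming arc may be followed by any outgoing arc. This covers plain track, turnouts and double slips. Any other node is a *crossing*. A crossing has two incoming and two outgoing arcs, which form two *tracks*: upper incoming with lower outgoing, and lower incoming with upper outgoing. A train cannot change track there. A crossing is either a *diamond*, which is a track-circuit, or a *bridge*, which is not. We draw zones so that no bridge has the abscissa of a track-circuit.

A *movement* is the passage of a train through a zone in a given direction. The notation is the following:

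$A^0_m, A^1_m \equiv$ sets of closed and of compulsory arcs for movement $m$,

$R_m \equiv$ set of routes of $m$, that is, all paths which avoid $A^0_m$, contain $A^1_m$ and do not change track at crossings,

$\Pi \equiv$ set of pairs of movements of different trains in a same zone,

$sU_m \equiv$ time at which $m$ locks its route through the zone,

$eU_{m,c} \equiv$ time at which $m$ releases track-circuit $c$, should it use $c$.

Each train performs a given sequence of movements. For consecutive movements $m$ and $m^+$, a bijection $\pi$ connects some exit ports of $m$ to entry ports of $m^+$, preserving their vertical order. The arcs at the other ports of these two borders are closed to the respective movements. A *routing* assigns a route to each movement so that, if $m$ exits at $p$, then $m^+$ enters at $\pi(p)$.

A pair $\{m,m'\}\in\Pi$ is in *conflict* if its routes share a track-circuit $c$ and the intervals $[sU_m,eU_{m,c})$ and $[sU_{m'},eU_{m',c})$ intersect.

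**Assumption 1** *For each movement $m$, the track-circuits of its zone are numbered $c^m_1,\dots,c^m_n$, so that the numbers increase along every path followed in the direction of $m$. The times satisfy*

$$sU_m<eU_{m,c^m_1}\le eU_{m,c^m_2}\le\dots\le eU_{m,c^m_n}. \tag{1}$$

This expresses route-lock sectional-release interlocking. It holds, for example, if release times are monotone in the kilometric position. Route-release interlocking is the case of equal release times. Until Section 6, times do not depend on the route.

A movement is *settled* if at least one track of each crossing is closed to it and, at each bridge, the other track is closed or compulsory. Its routes are then exactly the paths which avoid $A^0_m$ and contain $A^1_m$. A settled movement *has an itinerary* if, in addition, one west port and one east port are prescribed, the arcs at all other ports being closed. In a zone without crossings, an itinerary is just a pair of ports.

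**Example 1** *Consider a lower track $a_0,\dots,a_\ell$ and an upper track $b_0,\dots,b_\ell$, with $a_i$ and $b_i$ at abscissa $i$. For $1\le i\le\ell$, a double slip $d_i$ between the tracks has arcs from $a_{i-1},b_{i-1}$ and to $a_i,b_i$. This zone has $3\ell+2$ track-circuits, and $3^\ell$ routes leave each west port. We return to it below.*

## 3 Fundamentals of route and side decisions

We describe a route by the part of the drawing which lies below it. The *faces* of a zone are the connected components of the strip once the drawing is removed. Let $\bot$ and $\top$ be the bottom and top faces. For an arc or a node $e$, let $f^-(e)$ and $f^+(e)$ be the faces immediately below and above $e$.

Each face lies entirely below or entirely above a path $r$. Set $z^r_f=1$ in the first case and $z^r_f=0$ in the second. Then

$$z^r_{f^-(v)}=1\iff r(\xi_v)\ge h_v,\qquad z^r_{f^+(v)}=1\iff r(\xi_v)>h_v \tag{2}$$

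for every node $v$. For a vector $z$ indexed by the faces, let $\varphi_a=z_{f^-(a)}-z_{f^+(a)}$, and consider the constraints

$$z_\bot=1,\qquad z_\top=0,\qquad \varphi_a\ge0\quad\text{for all arcs }a. \tag{3}$$

**Lemma 1** *Constraints (3) imply $0\le z\le1$. Their integer solutions are exactly the vectors $z^r$ of the paths $r$. For $z=z^r$, the vector $\varphi$ is the arc incidence vector of $r$.*

**Proof.** The two faces along an arc lie on different sides of $r$ exactly when the arc belongs to $r$. This proves the last statement, and shows that $z^r$ satisfies (3).

Let $z$ satisfy (3). Every face $f$ is met by a vertical line containing no node. Going up this line, $z$ decreases from 1 to 0, by $\varphi_a$ at each arc $a$. Hence $0\le z\le 1$, and the values $\varphi_a$ on the line sum to 1. Moreover, $z_f$ is the sum of those above a point of $f$, so $\varphi$ determines $z$.

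Let $v$ be a node which is not a port. Summing $\varphi_a$ over its incoming arcs, from the lowest to the highest, gives $z_{f^-(v)}-z_{f^+(v)}$. Its outgoing arcs give the same value. Thus $\varphi$ is a west-east flow of value 1 in an acyclic graph. If $z$ is integer, this flow is a single path $r$, and $z=z^r$. □

We now turn to a pair $\{m,m'\}\in\Pi$. Its *leader* is the movement which locks first, ties being broken arbitrarily. If $m$ is the leader, the two utilization intervals of $c$ intersect exactly when $c$ belongs to the *critical set*

$$C=\{c:\ eU_{m,c}>sU_{m'}\}.$$

By Assumption 1, $C=\{c^m_{j+1},\dots,c^m_n\}$ for some $0\le j\le n$. In particular, every track-circuit reachable in the drawing from a member of $C$, in the leader's direction, belongs to $C$.

Let $r\in R_m$ and $r'\in R_{m'}$. Set $\epsilon=1$ if $r$ is at least as high as $r'$ on the border through which the leader exits, and $\epsilon=-1$ otherwise. Let $k_c$ be the number of bridges which $r$ and $r'$ pass on different tracks, and whose abscissa lies between $\xi_c$ and that border. The *side* at track-circuit $c$ is

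$$\sigma_c=\epsilon\,(-1)^{k_c}. \tag{4}$$

It depends on the routes only through their ports and the tracks they use at bridges. The following lemma shows that it governs their relative position throughout the critical set.

**Lemma 2** *Suppose that $r$ and $r'$ share no member of $C$. Let $c\in C$ satisfy*

$$\min\{r(\xi_c),r'(\xi_c)\}\le h_c\le\max\{r(\xi_c),r'(\xi_c)\}.$$

*Then $r(\xi_c)-r'(\xi_c)$ is nonzero and has sign $\sigma_c$.*

**Proof.** By symmetry, let the leader be eastbound. If $r(\xi_c)=r'(\xi_c)$, both routes contain $c$, which is excluded.

We first show that the routes share no track-circuit east of $c$. Suppose that they have a common point there, and let $v$ be the first one. It is a node, since two paths sharing an interior point of an arc share the whole arc.

Take any directed path $q$ from $c$ to the east border. At $\xi_c$, it lies between $r$ and $r'$. At $\xi_v$, these two routes have the same height. By continuity, $q$ meets one of them at an abscissa in $[\xi_c,\xi_v]$. The first such point is a node $u$, possibly $c$ itself. Following $q$ to $u$, and then the route which it has met, we reach $v$. Hence every common node east of $c$ is reachable from $c$. A common track-circuit would therefore belong to $C$, which is excluded.

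Next, the routes share no arc whose head is east of $c$. Otherwise this head would be a bridge. Both routes would pass it on the same track and share the next arc. Repeating the argument, they would share an east port, which is a track-circuit.

The common points east of $c$ are thus exactly the $k_c$ bridges passed on different tracks. The function $r-r'$ changes sign at each of them and has no other zero between $\xi_c$ and the east border, where its sign is $\epsilon$. □

## 4 Valid inequalities and description of the convex hull

We give each movement $m$ its own variables $z_{m,f}$, with the associated expressions $\varphi_{m,a}$. The *requirement* $(m,m',c)$, to be read as "$m$ keeps above $m'$ at $c$", is the inequality

$$z_{m',f^-(c)}\le z_{m,f^+(c)}. \tag{5}$$

By (2), routes $r$ of $m$ and $r'$ of $m'$ violate it exactly when $r(\xi_c)\le h_c\le r'(\xi_c)$. In particular, they violate it if both use $c$.

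For a pair with leader $m$, the *induced requirements* are $(m,m',c)$ for each $c\in C$ with $\sigma_c=1$, and $(m',m,c)$ for each $c\in C$ with $\sigma_c=-1$.

**Corollary 1** *Two routes of a pair in $\Pi$ are free of conflict if and only if they satisfy the induced requirements.*

**Proof.** Routes in conflict share some $c\in C$, and violate the requirement at $c$. Conversely, take routes free of conflict, and $c\in C$ with $\sigma_c=1$. A violation of $(m,m',c)$ would give $r(\xi_c)\le h_c\le r'(\xi_c)$, whereas Lemma 2 would then give $r(\xi_c)>r'(\xi_c)$. The case $\sigma_c=-1$ is symmetric. □

With one variable $x_{m,r}$ per route, Inequality (5) reads

$$\sum_{r:\ r(\xi_c)\le h_c}x_{m,r}+\sum_{r':\ r'(\xi_c)\ge h_c}x_{m',r'}\le1 .$$

Like the 1-double partitions of Pellegrini et al. (2017), it splits the routes of each train into two classes.

**Example 2** *In Example 1, let $\ell\ge2$. Let $m$ go from $a_0$ to $b_\ell$ and $m'$ from $b_0$ to $a_\ell$, with equal lock times. The induced requirement $(m,m',a_0)$ forces $m$ to pass above its own entry port, and so proves infeasibility. The usual capacity constraints miss this. They are satisfied if each movement changes track half at $d_1$ and half at $d_2$.*

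Closed and compulsory arcs are imposed by

$$z_{m,f^-(a)}=z_{m,f^+(a)}\quad(a\in A^0_m),\qquad z_{m,f^-(a)}=1,\ \ z_{m,f^+(a)}=0\quad(a\in A^1_m). \tag{6}$$

Consecutive movements are linked by

$$z_{m,f^-(p)}=z_{m^+,f^-(\pi(p))}\quad\text{for all connected exit ports }p. \tag{7}$$

By (2), Equation (7) says that $m$ exits at or above $p$ if and only if $m^+$ enters at or above $\pi(p)$. Since $\pi$ preserves the order, this holds for all $p$ exactly when the two ports correspond.

We call (3), written for each movement, together with (6) and (7), the *route constraints*. If all movements are settled, Lemma 1 shows that their integer solutions are the routings.

A system on variables in $[0,1]$ is *monotone* if each of its constraints has the form $z_i\le z_j$, $z_i=0$ or $z_i=1$. The route constraints and the requirements are monotone. For a solution $z$ and $\theta\in(0,1]$, let $z^\theta_i=1$ if $z_i\ge\theta$, and $z^\theta_i=0$ otherwise. Each $z^\theta$ is again a solution, and

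$$z=\int_0^1z^\theta\,d\theta. \tag{8}$$

Thus $z$ is a convex combination, with positive weights, of the finitely many vectors $z^\theta$. We can now state the main result.

**Theorem 1** *Let route-independent times satisfying Assumption 1 be given, and let every movement have an itinerary. For any number of trains, the following statements hold.*

1. *The route constraints and the induced requirements describe the convex hull of the vectors $z$ of the conflict-free routings.*
2. *A conflict-free routing can be found, or shown not to exist, in time linear in the size of this system.*
3. *For arbitrary rational costs on the arcs used by each movement, a cheapest conflict-free routing can be found by one minimum cut computation.*

*The system has $O(1)$ constraints per movement and arc, and at most one per pair in $\Pi$ and track-circuit.*

**Proof.** The times determine the leaders and the critical sets, and the itineraries determine the sides (4). Hence the induced requirements are the same for all routings. By Lemma 1 and Corollary 1, the integer solutions of the system are exactly the conflict-free routings. The system is monotone, so (8) proves Statement 1.

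For Statement 2, start from the variables fixed to 1 and propagate this value along the inequalities by a graph search. If a variable fixed to 0 is reached, there is no solution. Otherwise, setting the remaining variables to 0 gives one.

For Statement 3, the cost is linear in $\varphi$, hence in $z$. Minimizing a linear function over the binary solutions of a monotone system is a minimum weight closure problem, which is solved by one minimum cut (Picard, 1976). □

Since $z$ and $\varphi$ determine each other linearly, Theorem 1 also gives the convex hull in the usual arc flow variables. Two remarks widen its scope.

First, suppose that the true times vary slightly with the route. Let the true lock time lie in $[sU_m,sU_m+\delta]$ and the true release time in $[eU_{m,c}-\delta,eU_{m,c}]$. Every routing returned is then truly conflict-free. Moreover, a routing is returned whenever one exists whose true utilizations of each track-circuit are at least $2\delta$ apart.

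Second, the diamond of a scissors crossover may be treated as an ordinary node, provided the two straight arcs are open and no arc at the diamond is compulsory. In the notation of Example 1, a forbidden turn $b_{i-1},d_i,b_i$ is replaced by $b_{i-1},b_i$, and likewise on the lower track. This uses fewer track-circuits. It also preserves optimality if the straight arc costs no more than the turn.

## 5 Chain inequalities and their separation

Decomposition methods, such as that of Lamorgese and Mannino (2015), decide the times first and need a cut whenever no routing exists. In this section, we describe all the restrictions which routing places on a set of requirements. Movements are settled, but their ports may be free.

Let $\mathcal E$ be the set of all requirements $(m,m',c)$ with $\{m,m'\}\in\Pi$. A subset of $\mathcal E$ is *routable* if some routing satisfies all its members.

Build a digraph whose nodes are a source, a sink and the $z$-variables. A route constraint $z_i\le z_j$ gives an arc from $i$ to $j$. A constraint $z_i=1$ gives an arc from the source to $i$, and $z_i=0$ gives an arc from $i$ to the sink. Each requirement (5) in $\mathcal E$ likewise gives an arc from its left variable to its right variable. A *chain* is the set of requirements on a simple source-sink path.

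**Example 3** *In Example 1, let $F_i=f^+(a_i)=f^-(b_i)$. The requirements $(m_2,m_1,a_i)$ and $(m_3,m_2,b_i)$ form a chain, since they give $1=z_{m_1,\bot}\le z_{m_2,F_i}\le z_{m_3,\top}=0$. They cannot both be met, even if $m_1$ and $m_3$ are never in the zone together.*

The proof of the next theorem uses the classical blocking relation between paths and cuts (Fulkerson, 1971).

**Theorem 2** *Let all movements be settled. The convex hull of the incidence vectors of the routable sets consists of the vectors $u\in[0,1]^{\mathcal E}$ such that*

$$\sum_{e\in K}u_e\le|K|-1\quad\text{for every chain }K. \tag{9}$$

*A most violated inequality (9) can be found by one shortest path computation.*

**Proof.** A routing satisfying a whole chain would give $1\le0$ along the corresponding path. Hence (9) is valid.

Given $u\in[0,1]^{\mathcal E}$, assign length $1-u_e$ to the arc of requirement $e$, and length 0 to the other arcs. Let $d(i)$ be the distance from the source to $i$, possibly infinite. Inequalities (9) hold exactly when the sink is at distance at least 1, and otherwise a shortest path gives a most violated one.

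Suppose that they hold. For $\theta\in[0,1)$, set $z_i=1$ if $d(i)\le\theta$, and $z_i=0$ otherwise. This vector satisfies the route constraints, so it is a routing. Let $S_\theta$ be the set of requirements it satisfies. A requirement $e$ with an arc from $i$ to $j$ is outside $S_\theta$ only if $d(i)\le\theta<d(j)$. Since $d(j)\le d(i)+1-u_e$, these values of $\theta$ have measure at most $1-u_e$.

The average over $\theta$ of the incidence vectors of the $S_\theta$ is therefore at least $u$ in every coordinate. Subsets of routable sets are routable, so $u$ belongs to the convex hull. □

In the setting of Theorem 1, a timetable thus has no conflict-free routing if and only if its induced requirements contain a chain.

## 6 Elimination of the binary route variables

We now let the times, the ports and the use of crossings be decisions. We also allow the times to depend on the route, through a set $A^*_m$ of *special* arcs. This set contains the arcs entering a crossing, and any arc whose use affects the times.

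The *timing constraints* are arbitrary linear constraints on the times, on auxiliary continuous variables, and on the values $\varphi_{m,a}$ for $a\in A^*_m$. They may express running times, dwell times, earliest departures and delays. We require that, for binary values of these $\varphi_{m,a}$, they imply (1) for a fixed numbering and keep all times in $[0,M]$.

The rtRTMP asks for a routing and a solution of the timing constraints with no conflict. The objective is linear in the continuous variables and in $\varphi$, as is the total weighted delay plus arc costs.

### 6.1 Constraints reformulation

We keep the timing constraints and the route constraints, with continuous $z$. We add

$$\varphi_{m,a}\in\{0,1\}\quad(a\in A^*_m),\qquad \varphi_{m,a}=\varphi_{m,a'}\quad(a,a'\text{ forming a track of a crossing}). \tag{10}$$

Consider a pair $\{m,m'\}\in\Pi$ in a zone with $n$ track-circuits and $\beta$ bridges. It has $2n+2$ options, $(m,j)$ and $(m',j)$ for $0\le j\le n$. Option $(m,j)$ means that $m$ releases $c^m_1,\dots,c^m_j$ no later than $m'$ locks, and that the routes share no other track-circuit.

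As in Vielma and Nemhauser (2011), we give the options $o$ distinct binary codes $\kappa_o$ of length $L=\lceil\log_2(2n+2)\rceil$. With the index of the pair omitted, we impose

$$\lambda\ge0,\qquad\sum_o\lambda_o=1,\qquad\sum_o\lambda_o\kappa_o=y,\qquad y\in\{0,1\}^L. \tag{11}$$

Vertices of the cube are extreme points, so (11) forces $\lambda$ to select exactly one option. The precedences are imposed by

$$eU_{m,c^m_j}\le sU_{m'}+M\Big(1-\sum_{i\ge j}\lambda_{(m,i)}\Big)\qquad 1\le j\le n, \tag{12}$$

and by the same constraints with $m$ and $m'$ exchanged. For $c=c^m_j=c^{m'}_{j'}$, the expression

$$w_c=\sum_{i<j}\lambda_{(m,i)}+\sum_{i<j'}\lambda_{(m',i)}$$

equals 1 if the selected option forbids sharing $c$, and 0 otherwise.

The vertical lines through the bridges cut the zone into at most $\beta+1$ *bands*. The side (4) is constant on each band. One binary variable $g_b$ can therefore represent all the track-circuits of band $b$, much as a representative track-circuit does for precedences in Pellegrini et al. (2017). For each track-circuit $c$ in band $b$, we impose

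$$z_{m',f^-(c)}-z_{m,f^+(c)}\le2-w_c-g_b,\qquad z_{m,f^-(c)}-z_{m',f^+(c)}\le1-w_c+g_b. \tag{13}$$

**Theorem 3** *The timing constraints, the route constraints and (10)–(13) form a MILP of polynomial size with the following properties.*

1. *It has one binary variable per movement and special arc, at most $\lceil\log_2(2n+2)\rceil+\beta+1$ per pair in $\Pi$, and no other.*
2. *For fixed binary variables, the feasible set in the timing and $z$-variables is a product of a timing polyhedron and an integral polytope.*
3. *It has the same feasible schedules and the same optimal value as the rtRTMP. From any optimal solution, each vector $z^\theta$ gives an optimal conflict-free routing with the same times.*

**Proof.** The size and Statement 1 follow from the construction.

Fix the binary variables, so that $\lambda$ is also fixed. Each inequality (13) has right-hand side 0, 1 or 2. It is a requirement in the first case, and is redundant otherwise because $0\le z\le1$. Constraints (10) fix $\varphi_{m,a}$ to 0 or 1 on the special arcs and on the arcs leaving crossings, which amounts to constraints of type (6). The constraints on $z$ thus form a monotone system. The timing constraints and (12) involve $z$ only through fixed values. With (8), this proves Statement 2.

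Take any solution of the MILP and replace $z$ by $z^\theta$. It remains a solution. By Lemma 1 and (10), $z^\theta$ is a routing. Suppose that a pair has selected option $(m,j)$ and that its routes share $c$. They violate both requirements at $c$, so (13) gives $w_c=0$. Hence $c=c^m_i$ with $i\le j$, and (12) gives $eU_{m,c}\le sU_{m'}$. There is no conflict.

Conversely, take a solution of the rtRTMP. For each pair, with leader $m$, select the option $(m,j)$ for which the critical set is $\{c^m_{j+1},\dots,c^m_n\}$. Then (12) holds, and $w_c=1$ exactly on the critical set. Choose each $g_b$ according to the side (4) on band $b$. The inequalities (13) with right-hand side 0 are the induced requirements, which hold by Corollary 1.

The two problems therefore have the same schedules. By (8), the objective value of a MILP solution is an average of the values of the rtRTMP solutions given by the $z^\theta$. The optimal values coincide, and at an optimum every $z^\theta$ attains this value. □

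Without crossings and with route-independent times, there is no special arc. All routes and all platforms are then chosen by continuous variables.

### 6.2 A polynomial case of re-routing and rescheduling

A dispatcher often wishes to reschedule a few delayed trains while the others keep their times. In this situation, all the trains can be re-routed at polynomial cost.

**Corollary 2** *Let every movement have an itinerary. Let the times be route-independent affine functions of a vector $\tau$ in a rational polytope $Q\subseteq\mathbb R^d$, satisfying Assumption 1 on $Q$. Let the objective be the sum of arc costs and of nonnegatively weighted delays, each the positive part of an affine function of $\tau$. For fixed $d$, the rtRTMP is solvable in polynomial time.*

**Proof.** Consider the equations $sU_m=sU_{m'}$ and $eU_{m,c}=sU_{m'}$, over both orders of all pairs in $\Pi$. Those which define hyperplanes divide $\mathbb R^d$ into polynomially many relatively open cells. For fixed $d$, these can be enumerated in polynomial time (Edelsbrunner et al., 1986).

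On each cell meeting $Q$, the leaders and the critical sets are constant. Theorem 1 gives a cheapest routing for that cell, if one exists. It remains conflict-free on the closure of the cell, because the inequalities $eU_{m,c}\le sU_{m'}$ persist. Minimize the delays over the intersection of this closure with $Q$, by linear programming. Every candidate obtained is feasible, and the cell containing an optimal $\tau$ yields an optimal one. □

## 7 Limits of the approach

Theorem 1 asks that the use of crossings be prescribed. The next result shows that this cannot be waived for even one crossing, unless P = NP.

**Theorem 4** *Deciding whether a conflict-free routing exists is NP-complete for one zone with a single crossing, whether a diamond or a bridge. This holds with prescribed ports, at most three routes per movement, and given route-independent times satisfying Assumption 1.*

**Proof.** Membership in NP is clear. We reduce from 3-SAT.

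*Normal form.* We use *west* and *east* variables, numbered together $1,\dots,K$, and clauses of two types:

- (A) one literal of a west variable and one literal of an east variable;
- (B) $w\vee e\vee\neg e'$, where $w$ is a west variable and $e',e$ are east variables with consecutive numbers, in this order.

Two clauses of type (A) force a west literal and an east literal to be equal. Give each variable of the 3-SAT formula a west copy and an east copy, forced to be equal. For each clause $l_1\vee l_2\vee l_3$, introduce new variables $w,e,e'$ and a clause of type (B). Using the copies on the opposite side, force $w=l_1$, $e=l_2$ and $e'=\neg l_3$. Satisfiability is preserved. Let $N$ be the resulting number of clauses.

*Variable movements.* We work in the strip $-4\le\xi\le4$. Variable $k$ has a movement with ports $(\pm4,6k)$. It is eastbound for an east variable and westbound for a west variable. It has two polygonal curves. The upper one, through $(\pm3,6k+1)$, means true. The lower one, through $(\pm3,6k-1)$, means false.

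The *contact point* of a literal of variable $k$ has abscissa $3$ for an east variable and $-3$ for a west variable. Its height is $6k-1$ for the positive literal and $6k+1$ for the negative literal. It lies on the chosen curve exactly when the literal is false. The *gap* of the literal is the integer $g$ for which this height is $6g+1$ or $6g+5$. The two east literals of a clause of type (B) have the same gap.

*Clause movements.* Let $g$ and $g'$ be the gaps of the west and east literals of a clause. Its movement runs from $(-4,6g+3)$ to $(4,6g'+3)$. It has one polygonal curve per literal, with the following breakpoints.

- At $\xi=-3$, the curve of the west literal is at its contact point. The curve of the first east literal has height $6g+3$. That of $\neg e'$, if present, has height $6g+2$.
- At $\xi=3$, the curve of each east literal is at its contact point. The curve of the west literal has height $6g'+3$.
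- At $\xi=-1$, the curves have heights $1$, $-1$ and, for a third curve, $-2$, in the same vertical order as at $\xi=-3$.
- At $\xi=1$, they have these same heights, in the same vertical order as at $\xi=3$.

A third curve is always the lowest. The other two are either horizontal on $[-1,1]$, or cross along the two diagonals at $O=(0,0)$.

*The zone.* Take the union of all curves, with identical segments merged. Place a node at every endpoint of a segment and at every intersection of two distinct segments. The size is polynomial. Only the two diagonals pass through $O$. We make $O$ a crossing and all other nodes ordinary.

Close to each movement every arc outside its own curves. These curves meet only at their ports and possibly at $O$, so they are exactly its routes.

*The times.* Variable movements lock at time 0. An east variable releases the track-circuits with $\xi\ge3$ at time $N+1$, and the others at time 1. A west variable does the same with $\xi\le-3$. The movement of the $j$-th clause locks at time $j$ and releases everything at time $j+1$. Assumption 1 holds.

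*Correctness.* Different variable movements have disjoint curves, and different clause movements have disjoint time intervals. A conflict can only involve a clause and an east variable on $[3,4]$, or a clause and a west variable on $[-4,-3]$.

On $[3,4]$, the curves of variable $k$ stay within $4-\xi$ of height $6k$. Those of a clause stay within $2(4-\xi)$ of height $6g'+3$. They can therefore meet only at $\xi=3$, at a contact point. The same holds on the west side.

Hence the curve of a literal is free of conflict exactly when the literal is true. A conflict-free routing exists if and only if the formula is satisfiable. □

Two other hypotheses of Theorem 1 are needed as well.

If ports are free, a zone of parallel tracks models jobs with fixed start and end times, each admissible on a subset of machines. Deciding whether all jobs can be processed is NP-complete (Arkin and Silverberg, 1987).

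If times depend additively on the route, minimum cost routing is NP-hard for two movements. Let the first one traverse a series of two-way alternatives, each either slow and free or fast and costly. Let the second one lock at a given time and use the same exit port. Releasing this port in time at minimum cost is a knapsack problem.

## 8 Conclusions

We have shown that, under sectional release with route-independent times, the side on which two trains pass each other in a zone is determined by their times and itineraries. Once these are given, two-train inequalities describe the convex hull for any number of trains, and the choice among exponentially many routes is a minimum cut problem. In the complete rtRTMP, binary routing variables are needed only for crossings and for arcs which alter the times. A single crossing whose use is left free restores NP-completeness.

These results are theoretical, and we have made no computational experiments. The reformulation still contains big-$M$ constraints, and it may have more binary variables than RECIFE-MILP when route lists are short. A natural next step is to test Theorem 1 as a routing subproblem in large stations, with the chains of Theorem 2 as cuts.
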